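# Level-set conditions for global Pareto solutions on noncompact connected sets in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain pointbased coderivative conditions for global Pareto maximizers of set-valued problems with geometric and equilibrium constraints. The constraint set is closed, connected, and contained in a weakly compactly generated subspace of an Asplund space. The data satisfy qualification and sequential normal compactness conditions, and the cost is compatible with the order in the sense of Bao and Mordukhovich. In contrast to their theorem, we need neither compact level sets, nor normal independence, nor a smooth norm, and the solution need not be ideal. For finitely many regular Lipschitz objectives satisfying the qualification condition, the results characterize Pareto maximality.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C26, 90C29.

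## 1. Introduction

This paper is about certifying global Pareto maximality by first-order conditions imposed along a level set. Let $Z$ be a Banach space ordered by a closed convex cone $\Theta$, let $F\colon X\rightrightarrows Z$, and let $\Omega\subset X$. We consider the problem with *geometric constraints*
$$\Theta\text{-maximize } F(x)\quad\text{subject to}\quad x\in\Omega \tag{1.1}$$
and the problem with *equilibrium constraints*
$$\Theta\text{-maximize } F(x)\quad\text{subject to}\quad 0\in G(x,y)+Q(x,y),\ \ x\in\Omega, \tag{1.2}$$
where $G,Q\colon X\times Y\rightrightarrows W$. A pair $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is a *global Pareto maximizer* of (1.1) if $F(\Omega)\cap(\bar z+\Theta)=\{\bar z\}$. For (1.2), replace $\Omega$ by the set $S$ of feasible $x$.

Level-set conditions originate in convex maximization, with Strekalovsky [17] and Hiriart-Urruty and Ledyaev [14]. Dutta [9] treated Lipschitz functions on convex sets, and Tsevendorj [18] treated minima of convex functions. Related conditions for optimal control and smooth programming appear in [8, 16]. The closest results are those of Bao and Mordukhovich on weak Pareto [2] and Pareto [3] maximizers.

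The main theorem for (1.1), [3, Theorem 3.2], assumes a Fréchet smooth space, a compact level set, and *normal independence* of $\Omega$:
$$-\nabla\|\cdot-x\|(u)\notin N(u;\Omega)\quad\text{for all distinct }x,u\in\Omega.$$
As Remark 3.6 explains, its hypotheses force $\Omega$ itself to be compact. For a single-valued cost they also force $\bar z$ to be an *ideal* maximum, dominating every feasible value. That theorem therefore cannot certify a compromise between conflicting objectives.

Our main result, Theorem 3.1, covers every closed connected set lying in a weakly compactly generated (WCG) subspace of an Asplund space, and hence every closed connected subset of a reflexive space. It keeps the qualification, sequential normal compactness (SNC), and order compatibility requirements of [3], and it makes three changes.

- Compactness, normal independence, and smoothness of the norm are removed. In return, the coderivative condition uses regular normals to $\Omega$. Example 3.10 shows that this is unavoidable.
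- The level set may be generated by several cones, which gives access to nonideal solutions.
- The property being certified, that the level set covers $\Omega$, is characterized by a tangency condition. For regular costs it is also characterized by the coderivative condition.

The difficulty is infinite-dimensional. Nearest points need not exist, and weak* limits of normals lose their pairing with moving directions. We construct feasible sequences that approach the level set along directions close to a fixed finite-dimensional polytope. The construction uses the Ekeland descent familiar from error bounds and transversality [1, 4]. Sets of the form "compact set plus small ball" come from Borwein and Strojwas [6], and their connection with SNC in WCG spaces is known [11].

Section 2 collects the tools. Section 3 treats (1.1), including Lipschitz costs and examples. Section 4 treats (1.2) and shows that [3, Theorem 4.1] needs an additional hypothesis. Section 5 lists open questions.

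## 2. Tools of variational analysis and generalized differentiation

All spaces are Asplund, so bounded sequences in their duals have weak* convergent subsequences. Our notation follows [15]. We write $\mathbb B$ and $\mathbb B^*$ for closed unit balls, $d_A$ for the distance function of $A$, and $\delta_A$ for its indicator function. A *polytope* means a set $K=\operatorname{co}\{\pm e_1,\dots,\pm e_p\}$. Put $\|K\|:=\max_{v\in K}\|v\|$ and $\sigma_K(x^*):=\max_{v\in K}\langle x^*,v\rangle$. The seminorm $\sigma_K$ is weak* continuous.

The *regular normal cone* $\widehat N(u;\Omega)$ consists of the $x^*$ with $\langle x^*,x-u\rangle\le o(\|x-u\|)$ for $x\in\Omega$. The *limiting normal cone* $N(u;\Omega)$ consists of the weak* limits of sequences $x_k^*\in\widehat N(u_k;\Omega)$ with $u_k\to u$ in $\Omega$. The set is *normally regular* at $u$ if the two cones agree. The corresponding subdifferentials are $\widehat\partial$ and $\partial$, and a function is *lower regular* where they agree. For $\Phi\colon X\rightrightarrows Z$ put
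$$D_N^*\Phi(u,z)(z^*):=\{x^*\mid (x^*,-z^*)\in N((u,z);\operatorname{gph}\Phi)\},$$
and define $\widehat D^*\Phi$ in the same way from $\widehat N$.

A closed set is *SNC* at $u$ if every weak* null sequence of regular normals at points tending to $u$ is norm null. A mapping is SNC if its graph is. The inverse $\Phi^{-1}$ is *partially SNC* (PSNC) at $(z,u)$ if, for regular normals $(x_k^*,z_k^*)$ to $\operatorname{gph}\Phi$ at points tending to $(u,z)$, the conditions $\|x_k^*\|\to0$ and $z_k^*\xrightarrow{w^*}0$ imply $\|z_k^*\|\to0$.

For a finite index set $J$ we use the *multiobjective normal cone*, introduced in finite dimensions by Haeser and Ramos [12]:
$$\widehat N_J(u;\Omega):=\Big\{(x_j^*)_{j\in J}\ \Big|\ \min_{j\in J}\langle x_j^*,x-u\rangle\le o(\|x-u\|)\ \text{ for }x\in\Omega\Big\}.$$
It equals $\widehat N(u;\Omega)$ when $J$ is a singleton. For closed $\Omega$,
$$\operatorname{co}\{x_j^*\}\cap\widehat N(u;\Omega)\ne\emptyset\ \Longrightarrow\ (x_j^*)\in\widehat N_J(u;\Omega)\ \Longrightarrow\ \operatorname{co}\{x_j^*\}\cap N(u;\Omega)\neq\emptyset. \tag{2.1}$$
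The first implication holds because a minimum does not exceed a convex combination. For the second, apply (T1) below to the inclusion $0\in\widehat\partial\big(\max_j\langle -x_j^*,\cdot-u\rangle+\delta_\Omega\big)(u)$.

Besides the Ekeland principle [10], we need the following results. All sets and graphs in them are closed.

- **(T1)** [15, Theorem 2.33]. Let $g_1,\dots,g_n$ be lower semicontinuous, all but one being Lipschitz around $x$. If $x^*\in\widehat\partial(\sum g_i)(x)$ and $\eta>0$, then $x^*\in\sum\widehat\partial g_i(x_i)+\eta\mathbb B^*$ for some $x_i\in x+\eta\mathbb B$. Moreover, $\partial(\sum g_i)(x)\subset\sum\partial g_i(x)$.
- **(T2)** [15, §1.3.3 and Theorem 2.34]. For $x\in A$ we have $\widehat\partial d_A(x)=\widehat N(x;A)\cap\mathbb B^*$ and $\partial d_A(x)\subset N(x;A)$. If $x\notin A$ and $x^*\in\widehat\partial d_A(x)$, then $\|x^*\|=1$, and for each $\eta>0$ there are $y\in A$ and $a^*\in\widehat N(y;A)$ with $\|y-x\|\le d_A(x)+\eta$ and $\|a^*-x^*\|\le\eta$.
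- **(T3)** [15, Corollary 3.50]. If $g$ is Lipschitz around $[a,b]$ and $\eta>0$, there are $y\in[a,b]+\eta\mathbb B$ and $y^*\in\widehat\partial g(y)$ with $\langle y^*,b-a\rangle\ge g(b)-g(a)-\eta$.
- **(T4)** [15, Theorem 4.18]. Suppose that $\Phi^{-1}$ is PSNC at $(\bar z,u)$ and that $0\in D_N^*\Phi(u,\bar z)(z^*)$ only for $z^*=0$. Then $\Phi$ is metrically regular around $(u,\bar z)$.
- **(T5)** [15, Theorem 1.21]. The closed affine hull of a set that is SNC at some point has finite codimension. Hence, if such a set lies in a WCG subspace, the whole space is WCG.
- **(T6)** [5]; see also [15, Lemma 3.58]. Let $S_1\supset S_2\supset\cdots$ be bounded subsets of the dual of a WCG space. Every point of $\bigcap_k\operatorname{cl}^*S_k$ is the weak* limit of a sequence $s_k\in S_k$.
- **(T7)** [15, Corollaries 3.37 and 3.81]. Suppose that limiting normals to $\Xi_1,\dots,\Xi_n$ at $\xi$ sum to zero only if all of them vanish. If all but one of the sets are SNC at $\xi$, then $N(\xi;\bigcap\Xi_i)\subset\sum N(\xi;\Xi_i)$. If all are SNC, so is their intersection.

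## 3. Global conditions in set-valued optimization with geometric constraints

Fix $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$. Choose *test cones* $\Theta_1,\dots,\Theta_m\subset Z$ that contain the origin and need not be convex. Put
$$\mathcal E_j(x):=F(x)+\Theta_j,\qquad A_j:=\mathcal E_j^{-1}(\bar z),\qquad A:=\bigcup_jA_j,\qquad J(u):=\{j\mid u\in A_j\}.$$
The *level set* is $L:=A\cap\Omega$. Conditions will be imposed only on $\Lambda:=L\setminus\bigcup_j\operatorname{int}A_j$. The setting of [3] corresponds to $m=1$ and $\Theta_1=\Theta$. Our *standing assumptions* are the following.

**(H1) (constraint set)** $\Omega$ is closed and lies in a WCG subspace of $X$. It is connected or, more generally, each of its connected components meets $A$.

**(H2) (cost)** Each $\mathcal E_j$ has a closed graph.

**(H3) (qualification)** For $u\in\Lambda$ and $j\in J(u)$,
$$\big[x^*\in D_N^*\mathcal E_j(u,\bar z)(z^*),\ -x^*\in N(u;\Omega)\big]\Longrightarrow x^*=0,\ z^*=0.$$

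**(H4) (normal compactness)** For $u\in\Lambda$, each $\mathcal E_j^{-1}$ with $j\in J(u)$ is PSNC at $(\bar z,u)$. In addition, either $\Omega$ is SNC at $u$, or all $\mathcal E_j$ with $j\in J(u)$ are SNC at $(u,\bar z)$.

**Theorem 3.1 (level-set conditions for global Pareto maximizers).** *Under* (H1)–(H4), *consider the following assertions.*

(i) $\displaystyle\prod_{j\in J(u)}D_N^*\mathcal E_j(u,\bar z)(Z^*)\subset\widehat N_{J(u)}(u;\Omega)$ *for all $u\in\Lambda$.*

(ii) *For all $u\in\Lambda$, $d_A(x)=o(\|x-u\|)$ as $x\to u$ in $\Omega$.*

(iii) $\Omega\subset A$.

(iv) *Assertion* (i) *holds with $\widehat D^*$ in place of $D_N^*$.*

*Then* (i)⇒(ii)⇔(iii)⇒(iv). *All four are equivalent if $\operatorname{gph}\mathcal E_j$ is normally regular at $(u,\bar z)$ for all $u\in\Lambda$ and $j\in J(u)$.*

*Each of* (i)–(iii) *implies that $(\bar x,\bar z)$ is a global Pareto maximizer of* (1.1), *provided that*
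$$F(x)\cap(\bar z+\Theta)\subset\{\bar z\}\quad\text{for all }x\in L. \tag{3.1}$$
*Condition* (3.1) *is automatic if $F$ is single-valued and $\Theta\cap(-\Theta_j)=\{0\}$ for all $j$.*

The order compatibility condition (3.1) is implication (3.5) of [3]. The proof of the theorem rests on three propositions, in which $A$ and $\Omega$ denote general sets. The first is standard calculus.

**Proposition 3.2 (normals to level sets).** *Let $\Phi$ satisfy the hypotheses of* (T4), *and let $A:=\Phi^{-1}(\bar z)$. Then there is $\kappa>0$ with $d_A(x)\le\kappa\, d_{\Phi(x)}(\bar z)$ near $u$, and*
$$N(u;A)\subset D_N^*\Phi(u,\bar z)(Z^*).$$
*If $\Phi$ is SNC at $(u,\bar z)$, then $A$ is SNC at $u$.*

*Proof.* The estimate follows from (T4). Let $u_k\to u$ in $A$, let $x_k^*\in\widehat N(u_k;A)$, and let $x_k^*\xrightarrow{w^*}x^*$. Choose $\beta>0$ with $\|x_k^*\|\le\beta$ for all $k$. By (T2) and the estimate, for large $k$ the pair $(x_k^*,0)$ is a regular subgradient at $(u_k,\bar z)$ of
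$$(x,z)\mapsto\beta\kappa\|z-\bar z\|+\delta_{\operatorname{gph}\Phi}(x,z).$$
By (T1) there are regular normals $(\tilde x_k^*,-z_k^*)$ to $\operatorname{gph}\Phi$, at points tending to $(u,\bar z)$, such that $\|\tilde x_k^*-x_k^*\|\to0$ and $\{z_k^*\}$ is bounded. Along a subsequence $z_k^*\xrightarrow{w^*}z^*$, and so $x^*\in D_N^*\Phi(u,\bar z)(z^*)$.

If $x^*=0$, then $z^*=0$, and the SNC property of $\Phi$ gives $\|x_k^*\|\to0$ along this subsequence. The argument applies to every subsequence, so $A$ is SNC at $u$. □

Call a pair $(A,\Omega)$ of closed sets *qualified* at $u_0\in A\cap\Omega$ if $\Omega$ lies in a WCG subspace and $N(u_0;A)\cap(-N(u_0;\Omega))=\{0\}$. This property and SNC are unaffected by equivalent renorming. The boundary of $A\cap\Omega$ relative to $\Omega$ is
$$\Gamma:=A\cap\operatorname{cl}(\Omega\setminus A).$$

**Proposition 3.3 (descent along a polytope).** *Let $(A,\Omega)$ be qualified at $u_0$. Suppose that either $A$ is SNC at $u_0$ and $\rho>0$ is arbitrary, or $\Omega$ is SNC at $u_0$ and $\rho=3$. Then there is a polytope $K$ with the following properties.*

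(a) *For all $a^*\in\widehat N(y;A)$ and $n^*\in\widehat N(\omega;\Omega)$ with $y,\omega$ near $u_0$,*
$$2\|a^*\|\le\sigma_K(a^*+n^*)+\rho\|a^*+n^*\|. \tag{3.2}$$

(b) *Every $x_0\in\Omega\setminus A$ near $u_0$ is the first term of a sequence $x_k\in\Omega\setminus A$ converging to some $u\in\Gamma$, with*
$$x_k-u\in d_A(x_k)\,(K+\rho\mathbb B)\quad\text{for all }k\ge0. \tag{3.3}$$

*In particular, with $\kappa:=\|K\|+\rho$, we have $\|u-u_0\|\le(1+\kappa)\|x_0-u_0\|$, and $d_{A\cap\Omega}\le\kappa d_A$ on $\Omega$ near $u_0$.*

*Proof.* (a) Let $X_0\supset\Omega$ be a WCG subspace. In the second case take $X_0=X$, as (T5) permits. By homogeneity it suffices to treat $\|a^*\|=1$.

Let $S_k\subset X_0^*$ consist of the restrictions $(a^*+n^*)|_{X_0}$, where $a^*$ and $n^*$ are regular normals to $A$ and $\Omega$ at points of $u_0+k^{-1}\mathbb B$ such that
$$\|a^*\|=1,\qquad \|a^*+n^*\|\le2/\rho.$$
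If $0\notin\operatorname{cl}^*S_k$ for some $k$, there is a polytope $K\subset X_0$ with $\sigma_K\ge2$ on $S_k$. This gives (3.2).

Otherwise (T6) yields such normals $a_k^*,n_k^*$ with $(a_k^*+n_k^*)|_{X_0}\xrightarrow{w^*}0$. Both sequences are bounded, so we may assume that
$$a_k^*\xrightarrow{w^*}a^*\in N(u_0;A),\qquad n_k^*\xrightarrow{w^*}n^*\in N(u_0;\Omega),\qquad a^*+n^*\in X_0^\perp.$$
Since $\Omega\subset X_0$, the cone $N(u_0;\Omega)$ is invariant under addition of elements of $X_0^\perp$. Hence $-a^*\in N(u_0;\Omega)$, and therefore $a^*=0$.

In the first case this contradicts $\|a_k^*\|=1$. In the second case $n^*=0$ as well, so $\|n_k^*\|\to0$. This contradicts $1=\|a_k^*\|\le2/3+\|n_k^*\|$.

(b) Let $|\cdot|$ be the equivalent norm with unit ball $K+\rho\mathbb B$. Its dual norm is $|x^*|_*=\sigma_K(x^*)+\rho\|x^*\|$, and $\|\cdot\|\le\kappa|\cdot|$. Suppose that (a) holds on $u_0+r\mathbb B$, and let $(1+\kappa)\|x_0-u_0\|<r/3$. Put $t_k:=2^{-k}d_A(x_0)$. We construct $x_k\in\Omega$ with
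$$d_A(x_k)=t_k,\qquad |x_{k+1}-x_k|\le t_k-t_{k+1}. \tag{3.4}$$

Given $x_0,\dots,x_k$, apply the Ekeland principle to $d_A$ on the closed set $P:=\{x\in\Omega\mid d_A(x)\ge t_{k+1}\}$. It gives $x'\in P$ with
$$|x'-x_k|\le t_k-d_A(x'),\qquad d_A(x)+|x-x'|\ge d_A(x')\quad\text{for all }x\in P.$$
Then $|x'-x_0|\le t_0\le\|x_0-u_0\|$, and so $\|x'-u_0\|<r/3$.

Suppose that $d_A(x')>t_{k+1}$. Then $x'\notin A$ is a local minimizer of $d_A+|\cdot-x'|+\delta_\Omega$. By (T1) and (T2), for every small $\eta>0$ there are $a^*\in\widehat N(y;A)$ and $n^*\in\widehat N(\omega;\Omega)$ with
$$\|a^*\|\ge1-\eta,\qquad |a^*+n^*|_*\le1+\eta,$$
$$\|\omega-x'\|\le\eta,\qquad\|y-x'\|\le d_A(x')+\eta.$$
Since $d_A(x')\le\|x'-u_0\|<r/3$, both $y$ and $\omega$ lie in $u_0+r\mathbb B$. This contradicts (3.2). Thus $d_A(x')=t_{k+1}$, and we set $x_{k+1}:=x'$.

By (3.4) the sequence converges to some $u\in\Gamma$ with $|x_k-u|\le t_k$, which is (3.3). The last assertions follow by taking $k=0$. □

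The next proposition converts this descent into a statement about subgradients at a single point.

**Proposition 3.4 (violation of the normal inclusion).** *Let $(A,\Omega)$ be qualified at $u_0\in\Gamma$. Suppose that either $A$ is SNC at $u_0$, or both $\Omega$ and $L:=A\cap\Omega$ are SNC at $u_0$. Then for each $\ell>0$ there are points $u\in\Gamma$, arbitrarily close to $u_0$, with the following property.*

*If finitely many functions $g_j$, $j\in J$, are $\ell$-Lipschitz around $u$, vanish at $u$, and satisfy $g_j\ge d_A$ on $\Omega\setminus A$ near $u$, then*
$$\prod_{j\in J}\partial g_j(u)\not\subset\widehat N_J(u;\Omega).$$

*Proof.* Put $\varepsilon:=1/(8\ell)$. We first find $u\in\Gamma$ arbitrarily close to $u_0$, a polytope $K$, and points $x_k\in\Omega\setminus A$ with $x_k\to u$ such that
$$x_k-u\in t_k(K+\varepsilon\mathbb B),\qquad t_k:=d_A(x_k). \tag{3.5}$$
If $A$ is SNC, this is Proposition 3.3(b) with $\rho=\varepsilon$.

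In the other case $X$ is WCG by (T5), and we apply Proposition 3.3 three times.

First, with $\rho=3$, it gives $\kappa>0$ such that $d_L\le\kappa d_A$ on $\Omega$ near $u_0$.

Second, apply it to the pair $(L,X)$ with $\rho=\eta:=\varepsilon/(3\kappa)$. We get a polytope $K_1$ such that every $x$ near $u_0$ belongs to $L+d_L(x)B_1$, where $B_1:=K_1+\eta\mathbb B$. Let $d^1$ denote distances in the norm with unit ball $B_1$. Then
$$d_A^1\le d_L^1\le d_L\le\kappa d_A\quad\text{on }\Omega\text{ near }u_0.$$

Third, apply it to $(A,\Omega)$ in this new norm, with $\rho=3$. We get a polytope $K_2$, a point $u\in\Gamma$ as close to $u_0$ as desired, and points $x_k\to u$ of $\Omega\setminus A$ such that, for large $k$,
$$x_k-u\in d_A^1(x_k)(K_2+3B_1)\subset\kappa t_k(K_2+3K_1+3\eta\mathbb B).$$
This is (3.5) with $K:=\kappa(K_2+3K_1)$.

Now let the $g_j$ be as stated. By (T3) there are $y_{jk}\to u$ and $y_{jk}^*\in\widehat\partial g_j(y_{jk})$ with
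$$\langle y_{jk}^*,x_k-u\rangle\ge\tfrac34t_k,\qquad\|y_{jk}^*\|\le\ell.$$
Pass to a subsequence along which $y_{jk}^*\xrightarrow{w^*}a_j^*\in\partial g_j(u)$ for every $j$. By (3.5), for large $k$,
$$\langle a_j^*,x_k-u\rangle\ge t_k\Big(\tfrac34-\sigma_K(y_{jk}^*-a_j^*)-2\ell\varepsilon\Big)\ge\frac{t_k}{4}\ge\frac{\|x_k-u\|}{4(\|K\|+\varepsilon)}.$$
Hence $(a_j^*)\notin\widehat N_J(u;\Omega)$. □

*Proof of Theorem 3.1.* The sets $A_j$ are closed, so $J(x)\subset J(u)$ for $x$ near $u$. Also $\Gamma\subset\Lambda$. If $\Gamma=\emptyset$, then $L$ is open and closed in $\Omega$, and (H1) gives $L=\Omega$. To prove (iii), it therefore suffices to exclude the existence of a point $u_0\in\Gamma$.

Let $u_0\in\Gamma$. By (H3), (H4), and Proposition 3.2, each pair $(A_j,\Omega)$ with $j\in J(u_0)$ is qualified at $u_0$. Moreover, either $\Omega$ or all these $A_j$ are SNC at $u_0$. A regular normal to $A$ at a point is a regular normal to every $A_j$ containing that point. Passing to subsequences with a constant index shows that $(A,\Omega)$ is qualified at $u_0$, and that $A$ is SNC at $u_0$ whenever all these $A_j$ are.

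**(ii)⇒(iii).** Proposition 3.3 with $\rho=3$ gives $u\in\Gamma$ and $x_k\to u$ in $\Omega\setminus A$ with $\|x_k-u\|\le\kappa d_A(x_k)$. This contradicts (ii). The converse implication is trivial.

**(i)⇒(iii).** By (i) and Proposition 3.2,
$$\prod_{j\in J(x)}N(x;A_j)\subset\widehat N_{J(x)}(x;\Omega)\quad\text{for all }x\in\Gamma. \tag{3.6}$$

We claim that *if $\Omega$ is SNC at $u_0$, then so is $L$*. In this situation $X$ is WCG. Proposition 3.3(a), applied to $(\Omega,X)$ with $\rho=1$, gives a polytope $K_0$ with
$$\|n^*\|\le\sigma_{K_0}(n^*)\quad\text{for all }n^*\in N(x;\Omega)\text{ and }x\text{ near }u_0. \tag{3.7}$$
Indeed, the inequality holds for regular normals and is preserved by weak* limits. Put $c:=1+\|K_0\|$.

Next apply Proposition 3.3(a) to the reversed pairs $(\Omega,A_j)$, $j\in J(u_0)$, with $\rho=1/c$. Taking the convex hull of the resulting polytopes, we get a single $K$ such that
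$$\|n^*\|\le p(a^*+n^*),\qquad p(x^*):=\tfrac12\sigma_K(x^*)+\tfrac1{2c}\|x^*\|, \tag{3.8}$$
for all regular normals $n^*$ to $\Omega$ and $a^*$ to $A_j$ at points near $u_0$. Proposition 3.3 also gives $\kappa>0$ with $d_{A_j\cap\Omega}\le\kappa d_{A_j}$ on $\Omega$ near $u_0$, for all these $j$.

Let $x\in\Gamma$ be near $u_0$, let $x^*\in\widehat N(x;L)$, and let $j\in J(x)$. Then $x^*\in\widehat N(x;A_j\cap\Omega)$. By (T2) and the last estimate,
$$x^*\in\widehat\partial\big(\kappa\|x^*\|d_{A_j}+\delta_\Omega\big)(x).$$
By (T1) and (T2) there are bounded sequences of regular normals to $A_j$ and to $\Omega$, at points tending to $x$, whose sums converge to $x^*$ in norm. Taking weak* limits and using (3.8), we find $a_j^*\in N(x;A_j)$ with $\|x^*-a_j^*\|\le p(x^*)$.

By (3.6) and (2.1), some convex combination $a^*$ of the $a_j^*$ belongs to $N(x;\Omega)$. It satisfies $\|x^*-a^*\|\le p(x^*)$, so (3.7) gives
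$$\|x^*\|\le\sigma_{K_0}(a^*)+p(x^*)\le\sigma_{K_0}(x^*)+c\,p(x^*).$$
Rearranging, we obtain
$$\|x^*\|\le2\sigma_{K_0}(x^*)+c\,\sigma_K(x^*).$$
If instead $x\in L\setminus\Gamma$ is near $u_0$, then $L$ and $\Omega$ coincide around $x$, and the same bound follows from (3.7). Its right side is weak* continuous, which proves the claim.

Proposition 3.4 therefore applies under either alternative of (H4). Take $\ell=1$ and the resulting point $u\in\Gamma$, and put $g_j:=d_{A_j}\ge d_A$ for $j\in J(u)$. Since $\partial d_{A_j}(u)\subset N(u;A_j)$, its conclusion contradicts (3.6).

**(iii)⇒(iv).** If $x_j^*\in\widehat D^*\mathcal E_j(u,\bar z)(Z^*)$, then $\langle x_j^*,x-u\rangle\le o(\|x-u\|)$ for $x\in A_j$. By (iii), each $x\in\Omega$ near $u$ belongs to some $A_j$ with $j\in J(u)$. Hence $(x_j^*)\in\widehat N_{J(u)}(u;\Omega)$.

Under normal regularity of the graphs, (i) and (iv) coincide. Assertion (iii) and (3.1) together give Pareto maximality. Finally, let $F=f$ be single-valued. If $x\in A_j$ and $f(x)\in\bar z+\Theta$, then $f(x)-\bar z\in\Theta\cap(-\Theta_j)$, which proves the last statement. □

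**Remark 3.5 (on the assumptions of Theorem 3.1).** The WCG requirement holds if $X$ is reflexive or $\Omega$ is separable, and in particular if $\Omega$ is compact. The requirement on components is necessary for (iii). Assumption (H4) is automatic in finite dimensions.

For a single-valued cost, the test cones determine what (iii) means.

- For $m=1$ and $\Theta_1=\Theta$, it is ideal maximality.
- For $\Theta=\mathbb R^m_+$ and $\Theta_j=\{z\mid z_j\ge0\}$, it is weak Pareto maximality.
- Let $C\ne Z$ be a convex cone with $\Theta\setminus\{0\}\subset\operatorname{int}C$. For $m=1$ and $\Theta_1=Z\setminus(-\operatorname{int}C)$, it is proper maximality in the sense of Henig [13] relative to $C$. Here (3.1) holds, and $\Theta$ may have empty interior.

**Remark 3.6 (comparison with the theorem of Bao and Mordukhovich).** Suppose that the hypotheses of [3, Theorem 3.2] hold, and take $m=1$ and $\Theta_1=\Theta$.

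(a) The proof in [3] shows that a point of $L$ nearest to any $t\in\Omega\setminus L$ violates normal independence. Thus it proves $\Omega=L$. Since $L$ is assumed compact, so is $\Omega$. For a single-valued cost, every feasible value lies in $\bar z-\Theta$.

(b) A compact normally independent set is connected. Otherwise split it into two nonempty disjoint compact parts, and take $x$ in one part and a nearest point $u$ in the other. Then $-\nabla\|\cdot-x\|(u)\in\widehat N(u;\Omega)$. Hence (H1) holds, and (H2) is assumed in [3].

Each of the SNC alternatives (a)–(c) of [3, Theorem 3.2] implies (H4), and each identifies the singular subdifferential with $D_N^*\mathcal E_1(u,\bar z)(0)$; see [3, Section 2 and Remark 3.3]. Conditions (3.3) and (3.6) of [3] then give (H3).

(c) Consequently, every problem covered by [3, Theorem 3.2] satisfies (H1)–(H4), (3.1), and (ii). It also satisfies (i) if $\Omega$ is normally regular, by (3.7) and (3.8) of [3], or if $\operatorname{epi}F$ is normally regular, by Theorem 3.1. When neither set is regular, we claim only (ii).

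For Lipschitz costs, no SNC assumption is needed and infinitely many test half-spaces are allowed. Let $F=f\colon X\to Z$ and $\bar z=f(\bar x)$. Given a nonempty weak* compact set $T\subset Z^*$, put
$$s(z):=\min_{z^*\in T}\langle z^*,z\rangle,\qquad\varphi(x):=s(f(x)-\bar z),\qquad\Sigma:=\{u\in\Omega\mid\varphi(u)=0\}.$$
For $u\in\Sigma$, let $T(u)$ and $\widetilde T(u)$ be the sets of elements of $T$ and of $\operatorname{cl}^*\operatorname{co}T$, respectively, that vanish at $f(u)-\bar z$.

**Theorem 3.7 (multiplier rule along the level surface).** *Let $f$ be locally Lipschitz, and let $\Omega$ be closed, connected, and contained in a WCG subspace. Assume that*
$$0\notin D_N^*f(u)(z^*)+N(u;\Omega)\quad\text{for all }u\in\Sigma,\ z^*\in T(u). \tag{3.9}$$
*Then $\varphi\le0$ on $\Omega$, provided that for every $u\in\Sigma$ there are finitely many $z_j^*\in\widetilde T(u)$, $j\in J$, with*
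$$\prod_{j\in J}\partial\langle z_j^*,f\rangle(u)\subset\widehat N_J(u;\Omega). \tag{3.10}$$
*This condition is also necessary for $\varphi\le0$ on $\Omega$ in each of the following cases.*

(a) *$T$ is finite, and the functions $\langle z^*,f\rangle$, $z^*\in T$, are lower regular on $\Sigma$. One may then take $\{z_j^*\}=T(u)$.*

(b) *$f$ is of class $C^1$, and $\Omega$ is normally regular on $\Sigma$. The condition is then equivalent to the following rule: for every $u\in\Sigma$ there is $z^*\in\widetilde T(u)$ with $\nabla f(u)^*z^*\in N(u;\Omega)$.*

*Proof.* Put $A:=\{x\mid\varphi(x)\le0\}$, which contains $\bar x$. If $\Omega\not\subset A$, connectedness gives a point $u_0\in\Gamma\subset\Sigma$.

If $z^*\in T$ attains the minimum defining $\varphi(x)$, then
$$\widehat\partial\varphi(x)\subset\widehat\partial\langle z^*,f\rangle(x)\subset\widehat D^*f(x)(z^*).$$
Since $T$ is bounded and weak* sequentially compact, passing to the limit gives
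$$\partial\varphi(u_0)\subset\bigcup_{z^*\in T(u_0)}D_N^*f(u_0)(z^*).$$
Hence $0\notin\partial\varphi(u_0)+N(u_0;\Omega)$ by (3.9).

The mapping $\Phi:=\varphi+\mathbb R_+$ is SNC, because $\varphi$ is locally Lipschitz. Its coderivative at $(u_0,0)$ equals $\lambda\partial\varphi(u_0)$ for $\lambda\ge0$ and is empty for $\lambda<0$. Proposition 3.2 now shows that $A$ is SNC at $u_0$, that $(A,\Omega)$ is qualified there, and that $d_A\le\kappa\max\{\varphi,0\}$ near $u_0$.

Let $\ell$ be a common Lipschitz constant near $u_0$ of the functions $\kappa\langle z^*,f\rangle$, $z^*\in\operatorname{cl}^*\operatorname{co}T$. Take $u$ from Proposition 3.4 sufficiently close to $u_0$, and take the $z_j^*$ from (3.10). The functions $g_j:=\kappa\langle z_j^*,f-\bar z\rangle$ vanish at $u$ and satisfy $g_j\ge\kappa\varphi\ge d_A$ outside $A$ near $u$. Thus Proposition 3.4 contradicts (3.10).

Conversely, let $\varphi\le0$ on $\Omega$ and let $u\in\Sigma$. In case (a), enumerate $T(u)$ as $\{z_j^*\}$. Every $x\in\Omega$ near $u$ satisfies $\langle z_j^*,f(x)-f(u)\rangle\le0$ for some $j$. This gives (3.10) for regular subgradients, which here are all the subgradients.

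In case (b), $u$ minimizes $(-s)(f(\cdot)-\bar z)$ over $\Omega$. The function $-s$ is convex and continuous, with subdifferential $-\widetilde T(u)$ at $f(u)-\bar z$. By (T1) and the chain rule [7, Theorem 2.3.10], we have $\nabla f(u)^*z^*\in N(u;\Omega)$ for some $z^*\in\widetilde T(u)$. By normal regularity, this rule is (3.10) with $J$ a singleton. □

**Corollary 3.8 (Pareto maximality for Lipschitz costs).** *Let $f$ and $\Omega$ be as in Theorem 3.7, and assume* (3.9).

(a) *If $s>0$ on $\Theta\setminus\{0\}$, then condition* (3.10) *on $\Sigma$ implies that $\bar x$ is a global Pareto maximizer.*

(b) *Let $\Theta=\{z\mid s(z)\ge0\}$, and let case* (a) *or* (b) *of Theorem 3.7 hold. Then $\bar x$ is a global Pareto maximizer if and only if condition* (3.10) *holds on $\Sigma$ and $f=\bar z$ on $\Sigma$.*

*Proof.* Part (a) follows from $\varphi\le0$ on $\Omega$. In part (b), Pareto maximality means that $f(x)=\bar z$ for every $x\in\Omega$ with $\varphi(x)\ge0$. This is equivalent to $\varphi\le0$ on $\Omega$ together with $f=\bar z$ on $\Sigma$. □

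For $\Theta=\mathbb R^n_+$, take $T$ to be the set of coordinate functionals. Then (3.9) reads $0\notin\partial f_j(u)+N(u;\Omega)$ for each active objective separately, so it does not exclude unconstrained problems. Corollary 3.8(b) applies to convex or $C^1$ objectives on sets $\Omega$ that need not be regular.

**Example 3.9 (a nonideal solution on a noncompact set).** Let $\Omega$ be the unit sphere of $\ell^2$, let $\Theta=\mathbb R^2_+$, and put
$$f(x)=(x_1^4,x_2^4),\qquad\bar x=(e_1+e_2)/\sqrt2.$$
The surface $\Sigma$ consists of the four points $u=(\pm e_1\pm e_2)/\sqrt2$, and $f=(\frac14,\frac14)$ at each of them. There $N(u;\Omega)=\mathbb Ru$ and $\nabla f_j(u)=2u_je_j$. Hence (3.9) holds and $\frac12\nabla f_1(u)+\frac12\nabla f_2(u)=u\in N(u;\Omega)$.

By Corollary 3.8, $\bar x$ is a global Pareto maximizer. The sphere is neither compact nor normally independent. Since the values $(1,0)$ and $(0,1)$ are attained, $\bar x$ is not ideal, and it maximizes no nontrivial nonnegative weighted sum of the objectives.

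**Example 3.10 (the assumptions are essential).** Let $m=1$, $\Theta_1=\Theta=\mathbb R_+$, and $(\bar x,\bar z)=(0,0)$. In each case below, this pair is not a maximizer.

(a) For $f(x)=x^3$ on $\Omega=\mathbb R$, conditions (i) and (3.1) and all standing assumptions except (H3) hold.

(b) We use the familiar pair of a Hilbert cube and a line; cf. [4]. Let $C:=\{x\in\ell^2\mid|x_n|\le2^{-n}\text{ for all }n\}$, and let $\Omega$ be the line spanned by $(1/n)_{n\ge1}$. Put $F(x):=[-1,0]$ on $C$ and $F(x):=\{1\}$ elsewhere. Then $L=\{0\}$. Near $(0,0)$ the graph of $\mathcal E_1$ is $C\times\mathbb R$, whose normal cone at that point is trivial. Thus (H1)–(H3), (i), and (3.1) hold, and only (H4) fails.

(c) Regular normals cannot be replaced by limiting ones in (i). Let $f(x)=x_2$ on the compact connected set
$$\Omega:=\big(\{0\}\times[-1,1]\big)\cup\bigcup_{k\ge1}\big\{(t,|t|-2^{-k})\ \big|\ |t|\le2^{-k-1}\big\}\subset\mathbb R^2.$$
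Here $\Lambda=\{0\}$. The tips of the branches have the regular normal cones $\{(a,b)\mid b\pm a\ge0\}$, and all other regular normals near the origin lie in their union. Therefore
$$N(0;\Omega)=\{(a,b)\mid b\ge-|a|\}.$$
It follows that $0\notin\nabla f(0)+N(0;\Omega)\subset N(0;\Omega)$. Every hypothesis of [3, Theorem 3.2] except normal independence is satisfied, and so are (H1)–(H4).

## 4. Global conditions for multiobjective problems with equilibrium constraints

We now apply Theorem 3.1 to (1.2), lifting the constraints to a product space as in [3]. Let $\bar x\in S$, keep the notation $\mathcal E_j$, $A_j$, $A$, $J(u)$, and put
$$\Xi:=\{(x,y,w)\mid x\in\Omega,\ w\in G(x,y),\ -w\in Q(x,y)\}.$$
In place of (H1) we assume the following.

**(H1′) (equilibrium constraints)** The spaces $X,Y,W$ are WCG, and the sets $\Omega$, $\operatorname{gph}G$, $\operatorname{gph}Q$ are closed. Each connected component of $\Xi$ contains a point $(x,y,w)$ with $x\in A$.

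For $\xi=(u,y,w)\in\Xi$, let $M(\xi)$ be the set of $x^*\in X^*$ that admit a representation
$$(x^*,0)=p^*+q^*+(n^*,0), \tag{4.1}$$
where, for some $w^*\in W^*$,
$$p^*\in D_N^*G(u,y,w)(w^*),\qquad q^*\in D_N^*Q(u,y,-w)(w^*),\qquad n^*\in N(u;\Omega).$$
Define $\widehat M(\xi)$ in the same way from the regular constructions.

**Theorem 4.1 (level-set conditions under equilibrium constraints).** *Assume* (H1′) *and* (H2). *At every $\xi=(u,y,w)\in\Xi$ with $u\in A\setminus\bigcup_j\operatorname{int}A_j$, suppose that:*

- *$G$ and $Q$ are SNC at $(u,y,w)$ and $(u,y,-w)$, respectively;*
- *representation* (4.1) *with $x^*=0$ forces $p^*,q^*,n^*,w^*$ to vanish;*
- *the requirements of* (H3) *and* (H4) *hold at $u$, with $M(\xi)$ replacing $N(u;\Omega)$ in* (H3).

*If, at every such $\xi$,*
$$\operatorname{co}\{x_j^*\mid j\in J(u)\}\cap\widehat M(\xi)\ne\emptyset\quad\text{for all choices }x_j^*\in D_N^*\mathcal E_j(u,\bar z)(Z^*), \tag{4.2}$$
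*then $S\subset A$. In that case $(\bar x,\bar z)$ is a global Pareto maximizer of* (1.2), *provided that the inclusion in* (3.1) *holds for $x\in S\cap A$.*

*Conversely, $S\subset A$ implies* (4.2) *if $\Omega$ and the graphs of $G$, $Q$, and $\mathcal E_j$ are normally regular at the points concerned.*

*Proof.* The set $\Xi$ is the intersection of $\Omega\times Y\times W$, $\operatorname{gph}G$, and $\operatorname{gph}(-Q)$. The second assumption is the qualification condition of (T7) for these three sets. Using (T7) and the fact that a sum of regular normals is a regular normal to the intersection, we obtain
$$\widehat M(\xi)\times\{(0,0)\}\subset\widehat N(\xi;\Xi),\qquad\{x^*\mid(x^*,0,0)\in N(\xi;\Xi)\}\subset M(\xi). \tag{4.3}$$
Also by (T7), $\Xi$ is SNC at $\xi$ whenever $\Omega$ is SNC at $u$.

Consider the cost $(x,y,w)\mapsto F(x)$ on $\Xi$. The associated coderivatives are those of the $\mathcal E_j$ with two zero components appended, and the SNC and PSNC properties carry over. By (4.3), the lifted problem satisfies (H1)–(H4). By (4.2), (4.3), and (2.1), it also satisfies (i). Theorem 3.1 yields $\Xi\subset A\times Y\times W$, that is, $S\subset A$.

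For the converse, Theorem 3.1 gives (i) for the lifted problem. By (2.1) and (4.3), the convex hull in (4.2) then meets $M(\xi)$, which equals $\widehat M(\xi)$ under the stated regularity. □

**Example 4.2 (the assumption on components cannot be omitted).** Let all spaces be $\mathbb R$, let $m=1$ and $\Theta_1=\Theta=\mathbb R_+$, and put
$$f(x)=|x-1|-1,\qquad\Omega=[0,3],\qquad G(x,y)=\{(x-1)(3-x)\},\qquad Q\equiv\mathbb R_+.$$
Take $\bar x=0$. Then $S=[0,1]\cup\{3\}$, and the only feasible point with $f(u)=f(\bar x)$ is $u=0$. The equilibrium constraint is inactive there, so $M(\xi)=\widehat M(\xi)=N(0;\Omega)=\mathbb R_-$, while $\partial f(0)=\{-1\}$.

Thus (4.2) and all assumptions of Theorem 4.1 hold, except the one on components. Nevertheless $f(3)>f(0)$. These data also satisfy every hypothesis of [3, Theorem 4.1] as printed, so that statement is not valid without a further assumption.

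## 5. Concluding remarks

Under qualification and SNC conditions, connectedness can replace compactness and normal independence in level-set conditions for global Pareto maximality, provided that regular normals are used and the constraint set lies in a WCG subspace. In the smooth case, Theorem 3.7(b) bears on the question raised in [3, Section 5] of relating such conditions to the classical ones. Under (3.9), the usual necessary multiplier rule becomes globally sufficient, without convexity, once it holds along the whole level surface.

Two questions remain open. The WCG hypothesis enters only through (T6), and we do not know whether (i) implies (iii) in every Asplund space. We also do not have a coderivative condition equivalent to (iii) for arbitrary irregular costs.
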